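# Simultaneous Approximation on Arbitrary Compact Sets by Neural Networks with One Hidden Layer: Width Nearly Linear in the Packing Number

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $S$ be any compact subset of the unit ball of $R^s$, and let $M$ be the largest number of $\delta$-separated points of $S$. We consider a class of activation functions containing the logistic function, softplus, GELU and the ReLU powers of degree greater than $m$. For every $\eta>0$, a function whose $m$-th derivative is $\alpha$-Hölder is approximated uniformly on $S$, with error $O(\delta^{m+\alpha})$, by one hidden layer of $O(M^{1+\eta})(s\log\frac1\delta)^{O(1)}$ units. The same network approximates the derivatives up to order $m$ at the corresponding rates, with a logarithmic loss when $m\ge2$. No constant depends on $S$ or $s$. For $m=0$ and the $L^p$ norm of any probability measure, $p<\infty$, the number of units does not depend on $s$ at all. For piecewise polynomial activations, a lower bound nearly linear in $M/s$ holds in the uniform norm on every $S$. On the simplex, for $m\le1$ and logistic units, the Bernstein rate turns out to be the optimal dimension-free rate.

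**Key words:** neural network; simultaneous approximation; packing number; curse of dimensionality; random projection

## 1 Introduction

A neural network with one hidden layer of $n$ units and activation function $\varphi$ is a function

$$N(x)=\sum_{i=1}^n c_i\varphi(w_i\cdot x+\theta_i),\qquad x\in R^s. \tag{1.1}$$

Density of such networks on compact sets, also together with derivatives, is classical [2,3]. Cao, Li and Xu [1] asked for the number of units that gives a prescribed error. For a compact set $S\subset R^s$ and a function with $m$-th derivative in $\mathrm{Lip}\,\alpha$, they used the Bernstein–Durrmeyer operator of degree $\nu$ on a simplex, and stated the error $O(\nu^{-\alpha/2})$ with $O(\nu^2)$ units in every dimension. Their network contains a further sum over directions which is not included in this count. By Theorem 4.3 below, the count cannot hold in general for $s\ge5$. This leaves two questions. Which quantity governs the number of units on a given compact set? To what extent can that number be independent of $s$?

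On a cube or a ball of fixed dimension, smoothness $r$ gives the rate $n^{-r/s}$ under suitable conditions on $\varphi$ and $r$ [4,5]. The joint dependence on dimension and accuracy was studied in Ref.[6], for random ReLU units on the cube. One hidden layer is known to adapt to linear low-dimensional structure [7]. For manifolds and sets of small Minkowski dimension, the constructions of Refs.[8–10] use several hidden layers. The closest earlier results are those of Nakada and Imaizumi [9] for deep networks, and of Hamm and Steinwart [11] for Gaussian kernel expansions. Both obtain exponents governed by the Minkowski dimension, with constants that depend on the ambient dimension.

In this paper we show that one hidden layer suffices, with no assumption on the geometry of $S$. Let $S$ lie in the unit ball and have packing number $M$ at the single scale $\delta$, and let $\varphi$ satisfy condition (2.1) below. Then $M^{1+\eta}$ units, times a fixed power of $s\log(1/\delta)$, give the uniform error $O(\delta^r)$, where $r=m+\alpha$ (Theorem 4.1). The $j$-th derivative has error $O(\delta^{r-j})$, up to a logarithmic factor when $m\ge2$. For $m=0$ and $L^p$ norms with $p<\infty$, the power of $s$ can be removed (Theorem 4.2).

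For piecewise polynomial activations, a network of any fixed depth needs about $M/\log M$ parameters to reach a small multiple of the same uniform error. Thus on Hölder classes, up to the factors just named and a constant in the accuracy, a fixed number of further layers brings no gain on any compact set. On the simplex, for $m\le1$, the exponent $\alpha/2$ of Ref.[1] is the best one that holds uniformly in $s$ (Corollary 4.2).

The usual Johnson–Lindenstrauss projection [12], followed by approximation on a ball, would cost $(1/\delta)^{O(\log M)}$ units. We project instead to a dimension of about $\eta\log M$ and control only contraction, an idea used for nearest neighbour search in Ref.[13]. We then sample a ridgelet-type integral [15], as in the method of Maurey and Barron [14]. Our sampling density contains the square of the ridgelet coefficient, which makes the number of units proportional to $M$ rather than $M^2$. Finally, the sampling error is treated as a new target of half the size, and the construction is repeated.

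## 2 Simultaneous Approximation of Gaussian Means

Fix an integer $m\ge0$ and $0<\alpha\le1$, and put $r=m+\alpha$. Let $|\cdot|$ be the Euclidean norm and $B$ the closed unit ball of $R^s$. We write $\|D^jf(x)\|=\sup_{|u|=1}|\partial_u^jf(x)|$. By polarization, mixed derivatives in unit directions are bounded by a constant, depending only on $j$, times this norm. The letter $Z$ denotes a standard Gaussian vector of the appropriate dimension.

We call $\varphi\in C^m(R)$ *admissible* if some finite linear combination $\psi\not\equiv0$ of functions $\varphi(at+b)$ has a Lipschitz $m$-th derivative and satisfies

$$|\psi^{(j)}(t)|\le \mathrm{const}\cdot(1+|t|)^{-2}\quad\text{a.e.},\qquad 0\le j\le m+1. \tag{2.1}$$

A condition of this kind appears in Ref.[16]. First or second differences show that the logistic function, tanh, arctan, softplus, GELU and SiLU are admissible for every $m$. B-splines show that $\max(t,0)^l$ is admissible for integers $l>m$. From now on $\varphi$ is admissible.

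Constants $C_0$ depend only on $\varphi$ and $m$. Constants $C,c>0$ may also depend on $\alpha$ and on the parameters $\eta,p$ introduced later. All constants may change from line to line.

**Theorem 2.1.** Let $A,V\ge2$, $0<h\le\sigma\le1$ and $0<\varepsilon<1$. For $i$ in a finite set, let $\mu_i\ge0$ with $\sum\mu_i\le A$. Let $U_i:R^s\to R^q$ be linear with $\|U_i\|\le A$, and let $g_i:R^q\to[-1,1]$ be measurable and vanish outside a set of volume $V\sigma^q$. Put

$$H(x)=\sum_i\mu_i\,E\,g_i(U_ix+\sigma Z).$$

There is a network $N$ with at most $C_0^q(sA/\varepsilon)^{C_0}V\log(V/h)$ units such that $e=H-N$ satisfies, for $x,x'\in B$ and $0\le j\le m$,

$$\|D^je(x)\|\le\varepsilon\sigma^{-j},\qquad \|D^me(x)-D^me(x')\|\le\varepsilon\sigma^{-m-1}(|x-x'|+h). \tag{2.2}$$

Moreover, $N$ is a sum of at most that many functions, each bounded by $C_0$ and having Lipschitz constant at most $C_0A/\sigma$ on $R^s$.

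**Proof.** *Step 1: an integral representation.* Write $\hat\psi(t)=\int\psi(z)e^{-itz}dz$. After a dilation we may assume $\hat\psi(3/2)\ne0$. Choose a smooth $\chi$ with integral $1$ and compact support in $\{t\in(1,2):\hat\psi(t)\neq0\}$. By (2.1), $\chi/\hat\psi$ and its derivative belong to $L^2$. For $w\in R^q$ put

$$\kappa_w(b)=(2\pi)^{-q}\int\frac{\chi(t)}{\hat\psi(t)}\,t^qe^{-t^2|w|^2/2}e^{itb}\,dt .$$

The Cauchy–Schwarz inequality and Plancherel's theorem give $\|\kappa_w\|_1\le C_0^q(1+|w|^2)e^{-|w|^2/2}$.

Let $\gamma$ be the standard Gaussian density on $R^q$. We have $\int\psi(z-b)e^{itb}db=\hat\psi(t)e^{itz}$. Fourier inversion in the variable $tw$ therefore gives

$$\gamma(y)=\iint\kappa_w(b)\,\psi(w\cdot y-b)\,db\,dw .$$

Put $\tilde g_i(y)=g_i(\sigma y)$ and $a_i(w,b)=\mathrm{Re}\int\tilde g_i(y)\kappa_w(b-w\cdot y)\,dy$. Convolving the last identity with $\tilde g_i$, we obtain

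$$H(x)=\sum_i\mu_i\iint a_i(w,b)\,\psi_{i,w,b}(x)\,db\,dw,\qquad \psi_{i,w,b}(x)=\psi(\sigma^{-1}w\cdot U_ix-b). \tag{2.3}$$

Both $\|\tilde g_i\|_1$ and $\|\tilde g_i\|_2^2$ are at most $V$. Plancherel's theorem in $b$ gives

$$\int a_i(w,b)^2db\le C_0^qe^{-|w|^2}\int_1^2|\widehat{\tilde g_i}(tw)|^2dt .$$

Using Plancherel's theorem in $w$ and the bound for $\|\kappa_w\|_1$, we find

$$\iint\lambda_i\,db\,dw\le C_0^qV,\qquad\text{where } \lambda_i=|a_i|e^{|w|^2/4}+a_i^2e^{|w|^2}. \tag{2.4}$$

*Step 2: sampling.* Let $T\ge1$. Take a Poisson process of points $(i,w,b)$ with intensity $T\mu_i\lambda_i(w,b)$, and put

$$N=\sum_{(i,w,b)}\frac{a_i(w,b)}{T\lambda_i(w,b)}\,\psi_{i,w,b}.$$

By (2.3), $EN=H$. By (2.4), the expected number of points is at most $TK$, where $K=C_0^qAV$. Each coefficient has modulus at most $T^{-1}e^{-|w|^2/4}$, which gives the last assertion of the theorem.

Let $\Lambda$ be one of the functionals

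$$F\mapsto\sigma^{|\beta|}\partial^\beta F(x)\quad(|\beta|\le m),\qquad F\mapsto\sigma^{m+1}\frac{\partial^\beta F(x)-\partial^\beta F(x')}{|x-x'|}\quad(|\beta|=m).$$

By (2.1), the function $b\mapsto\Lambda\psi_{i,w,b}$ has $L^\infty$ norm and $L^2$ norm at most $C_0(1+A|w|)^{m+1}$. Hence the summands of $\Lambda N$ are bounded by $C_0A^{m+1}/T$. Since $a_i^2/\lambda_i\le e^{-|w|^2}$, the variance of $\Lambda N$ is

$$\frac1T\sum_i\mu_i\iint\frac{a_i^2}{\lambda_i}\,|\Lambda\psi_{i,w,b}|^2\,db\,dw\le \frac{C_0^qA^{2m+3}}{T}.$$

Put $\varepsilon_1=\varepsilon/(4s^m)$. Bernstein's inequality for Poisson sums yields

$$P(|\Lambda e|>\varepsilon_1)\le2\exp\left(-\frac{\varepsilon_1^2T}{C_0^qA^{2m+3}}\right). \tag{2.5}$$

*Step 3: passage to all points of $B$.* With probability at least $3/4$ the process has at most $4TK$ points. In that case every $\sigma^{|\beta|}\partial^\beta e$, $|\beta|\le m$, has Lipschitz constant at most $K'/\sigma$, where $K'=C_0A^{m+1}K\ge1$.

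Take a net in $B$ of mesh $h'=\varepsilon_1h/K'$ with at most $(3/h')^s$ points. By (2.5), there is

$$T\le C_0^q(sA/\varepsilon)^{C_0}\log(V/h)$$

such that, with probability at least $3/4$, $|\Lambda e|\le\varepsilon_1$ for all $\Lambda$ with $x,x'$ in the net. Fix an outcome in both events. Moving a point to the net changes $\sigma^{|\beta|}\partial^\beta e$ by at most $\varepsilon_1h/\sigma\le\varepsilon_1$. So (2.2) holds for each partial derivative with $4\varepsilon_1$ in place of $\varepsilon$. Passing to directional derivatives costs a factor at most $s^m$. Finally, each $\psi_{i,w,b}$ uses at most $C_0$ units. ∎

## 3 A Smoothing Operator Defined by Random Projections

Let $S\subset B$ be compact and nonempty, and let $0<\delta\le1/2$. The *packing number* $M=M(S,\delta)$ is the largest cardinality of a subset of $S$ with mutual distances at least $\delta$. Fix such a subset $X$ with $M$ points. Every point of $S$ is within $\delta$ of $X$.

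Let $T_xf$ be the Taylor polynomial of degree $m$ of $f\in C^m(B)$ at $x$. Denote by $[f]$ the least number such that, for all $x,x'\in S$ and $0\le j\le m$,

$$\|D^jf(x)\|\le[f],\qquad \|D^j(f-T_{x'}f)(x)\|\le[f]\,(|x-x'|+\delta)^{r-j}. \tag{3.1}$$

This is a seminorm.

Fix $0<\eta\le1$ and an integer $k\ge\max(4,\eta\log M)$, and put $L=16e^{2/\eta}$. Let $G_0$ be a $k\times s$ matrix with independent centred Gaussian entries of variance $1/k$. For a unit vector $v$, the moment generating function of the chi-square distribution gives

$$P(|G_0v|\le t)\le(\sqrt e\,t)^k\quad(t\le1),\qquad P(|G_0v|>t)\le e^{-kt^2/8}\quad(t\ge2). \tag{3.2}$$

Hence, except with probability $4^{-k}$, we have $|G_0(x-x')|\ge2|x-x'|/L$ for all $x,x'\in X$. Markov's inequality for the squared Frobenius norm gives $\|G_0\|\le2\sqrt s$ with probability at least $3/4$. Condition on these two events, and round the matrix to a grid with error at most $1/L$ in operator norm. We obtain a random matrix $G$, taking finitely many values, such that always

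$$\|G\|\le3\sqrt s,\qquad |Gx-Gx'|\ge|x-x'|/L\quad(x,x'\in X). \tag{3.3}$$

We say that a random variable has *bounded moments* if each of its moments has a bound depending only on the order and on $m$. Let $Z$ be independent of $G$ and of dimension $k$ or $k+1$. For each unit vector $v$, the variables $|Gv|$ and $|Z|/\sqrt k$ have bounded moments, and

$$P(|Gv|>4)\le2e^{-k},\qquad P(|Z|>4\sqrt k)\le e^{-k}. \tag{3.4}$$

A *field* is a family $Q=(Q_y)_{y\in R^k}$ of polynomials on $R^s$ of degree at most $m$. Its coefficients are measurable and of polynomial growth in $y$, and may depend on $G$. For $\sigma>0$ we define the smooth function

$$\mathcal A_\sigma Q(x)=E\,Q_{Gx+\sigma Z}(x).$$

Let $\mathrm{He}_i$ be the monic Hermite polynomials for the standard Gaussian weight. For a linear map $U$ and a function $g$ of polynomial growth, differentiation of the Gaussian density gives

$$\partial_u^i\,E\,g(Ux+\sigma Z)=\sigma^{-i}E\left[|Uu|^i\,\mathrm{He}_i\!\left(\frac{Z\cdot Uu}{|Uu|}\right)g(Ux+\sigma Z)\right]. \tag{3.5}$$

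We will use this for $|u|=1$, $i\le m+1$, and $Ux=Gx$ or $Ux=(Gx,v\cdot x)$ with $|v|\le1$. The factor in front of $g$ inside the expectation then has bounded moments.

We call a field *$\rho$-small* if, for all $y\in R^k$, $x_0\in X$ and $0\le j\le m$,

$$\|D^jQ_y(x_0)\|\le C\rho^{r-j}\left(1+|y-Gx_0|/\rho\right)^{m+1}. \tag{3.6}$$

Let $\pi(y)$ be a point of $X$ whose image under $G$ is nearest to $y$, with ties broken in a fixed order. By (3.3),

$$|\pi(y)-x_0|\le2L|y-Gx_0|\qquad(x_0\in X). \tag{3.7}$$

To a function $f$ we attach the field $P_y=T_{\pi(y)}f$. If $[f]\le1$, then (3.1) and (3.7) give

$$\|D^j(P_y-T_{x_0}f)(x_0)\|\le C(\delta+|y-Gx_0|)^{r-j}\qquad(x_0\in X). \tag{3.8}$$

The map $f\mapsto\mathcal A_\sigma P$ takes the place of the Bernstein–Durrmeyer operator.

**Theorem 3.1.** Let $[f]\le1$ and $\sigma=\delta/\sqrt k$. For $x\in S$ and $0\le j\le m$,

$$\|D^j(\mathcal A_\sigma P-f)(x)\|\le Ck^{j/2}\delta^{r-j}.$$

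If $m=1$, there is also a field $\tilde P$ such that $\tilde P-P$ is $\delta$-small and

$$\|D^j(\mathcal A_\sigma\tilde P-f)(x)\|\le C\delta^{r-j}\qquad(x\in S,\ j=0,1).$$

**Proof.** Fix $x\in S$ and $x_0\in X$ with $|x-x_0|\le\delta$. For $y=Gx+\sigma Z$, the variable $\xi=1+|y-Gx_0|/\delta$ has bounded moments. By (3.1) and (3.7),

$$\|D^j(P_y-T_xf)(x)\|\le C(\delta\xi)^{r-j}.$$

The operator $\mathcal A_\sigma$ reproduces the constant field $T_xf$, so we may subtract this field. Apply Leibniz's rule and (3.5). The term in which $i$ derivatives fall on the Gaussian density is at most $C\sigma^{-i}\delta^{r-j+i}=Ck^{i/2}\delta^{r-j}$. This proves the first assertion.

Let $m=1$. We use two extension theorems for Euclidean spaces. By Kirszbraun's theorem [17], a Lipschitz map defined on a subset extends to the whole space with the same constant. The theorem of Wells and Le Gruyer [18,19] concerns affine functions $T_z$, $z\in X$, satisfying

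$$|T_z(z)-T_{z'}(z)|\le a|z-z'|^2,\qquad|\nabla T_z-\nabla T_{z'}|\le a|z-z'|.$$

It states that they are the first-order Taylor polynomials of a function on the whole space whose gradient has Lipschitz constant at most an absolute multiple of $a$.

Since $X$ is $\delta$-separated, (3.1) gives these hypotheses for $T_z=T_zf$ with $a=C\delta^{\alpha-1}$. Let $\tilde f$ be the extension. By (3.3) there is an $L$-Lipschitz map $\tilde\pi:R^k\to R^s$ with $\tilde\pi(Gz)=z$ for $z\in X$. Put $\tilde P_y=T_{\tilde\pi(y)}\tilde f$. For $z\in X$ and $j=0,1$,

$$\|D^j(\tilde P_y-T_zf)(z)\|\le C\delta^{\alpha-1}|y-Gz|^{2-j}.$$

With (3.8), this shows that $\tilde P-P$ is $\delta$-small. With (3.1) and $z=x_0$, it shows that

$$\|D^j(\tilde P_y-f)(x)\|\le C\delta^{r-j}\xi^2 .$$

This settles $j=0$, and also the term for $j=1$ in which the derivative falls on the polynomial.

It remains to bound the term in which the derivative acts through $y$. We have

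$$|T_z\tilde f(x)-T_{z'}\tilde f(x)|\le C\delta^{\alpha-1}|z-z'|\,(|x-z|+|z-z'|).$$

So $y\mapsto\tilde P_y(x)$ is locally Lipschitz, with gradient at most $C\delta^{\alpha-1}|x-\tilde\pi(y)|\le C\delta^\alpha\xi$ almost everywhere. The remaining term is $E[\nabla_y\tilde P_y(x)\cdot Gu]$, and its modulus is at most $C\delta^\alpha$. ∎

**Theorem 3.2.** Let $\delta\le\rho\le2$ and $\sigma=\rho/\sqrt k$, and let $Q$ be $\rho$-small. There is a network $N$ with at most $C_0^ks^{C_0}M\log(M/\delta)$ units such that

$$[\mathcal A_\sigma Q-N]\le Cs^me^{-k/4}.$$

**Proof.** By polarization, a monomial of degree $l\le m$ is a linear combination, with bounded coefficients, of $2^l$ powers $(v\cdot x)^l$ with $|v|\le1$. Expanding $Q_y$ about $\pi(y)$, we can therefore write

$$Q_y(x)=\sum_{(v,l)}c_{v,l}(y)\,\big(v\cdot(x-\pi(y))\big)^l.$$

The sum runs over a fixed list of at most $C_0s^m$ pairs, and (3.6) gives

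$$|c_{v,l}(y)|\le C\rho^{r-l}(1+|y-G\pi(y)|/\rho)^{m+1}.$$

For each pair and each value of $G$, define $Ux=(Gx,v\cdot x)\in R^{k+1}$ and

$$g(y,z)=c_{v,l}(y)\,\sigma^l\,\mathrm{He}_l\!\left(\frac{z-v\cdot\pi(y)}{\sigma}\right),\qquad (y,z)\in R^k\times R.$$

For a scalar standard Gaussian $Z_0$ we have $E\,\mathrm{He}_l(t+Z_0)=t^l$. Hence

$$\mathcal A_\sigma Q(x)=\sum_{(v,l)}E\,g(Ux+\sigma Z).$$

By (3.7) and the definition of $\pi$, for every $\zeta\in R^{k+1}$ and $x_0\in X$,

$$|g(\zeta)|\le C\rho^r(1+|\zeta-Ux_0|/\rho)^{2m+1}. \tag{3.9}$$

Let $\Omega$ be the union of the closed balls of radius $14\rho$ about the points $Ux_0$, $x_0\in X$. Write $\mathcal A_\sigma Q=H+H'$, where $H$ comes from the functions $g1_\Omega$ and $H'$ from the functions $g1_{\Omega^c}$.

We first estimate $H'$. If $x$ is within $\rho$ of $S$, choose $x_0\in X$ with $|x-x_0|\le2\rho$. The variable $|Ux+\sigma Z-Ux_0|/\rho$ has bounded moments. By (3.4) it exceeds $14$ with probability at most $3e^{-k}$. Now (3.5), (3.9) and the Cauchy–Schwarz inequality give

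$$\|D^jH'(x)\|\le Cs^me^{-k/2}\rho^r\sigma^{-j},\qquad0\le j\le m+1. \tag{3.10}$$

We next approximate $H$. On $\Omega$ we have $|g|\le C\rho^r$. A ball of radius $14\sigma\sqrt k$ in $R^{k+1}$ has volume at most $C_0^k\sigma^{k+1}$, so $\Omega$ has volume at most $C_0^kM\sigma^{k+1}$. Apply Theorem 2.1 to $H/(C\rho^r)$, with

$$q=k+1,\quad A=C_0s^{m+1},\quad V=C_0^kM,\quad\varepsilon=e^{-k},\quad h=\delta/\sqrt k .$$

The index $i$ runs over the pairs $(v,l)$ and the values of $G$, weighted by their probabilities. After multiplication by $C\rho^r$ we get a network $N$ of the required size.

Put $e=\mathcal A_\sigma Q-N$. We combine (2.2) and (3.10), and absorb the powers of $\rho/\sigma=\sqrt k$ into the exponential. With $\tau=Cs^me^{-k/4}$, this gives

$$\|D^je(x)\|\le\tau\rho^{r-j},\qquad\|D^me(x)-D^me(x')\|\le\tau\rho^{\alpha-1}(|x-x'|+\delta),$$

whenever $x\in S$, $x'\in B$, $|x-x'|\le\rho$ and $j\le m$.

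Now let $x,x'\in S$ be arbitrary. If $|x-x'|\le\rho$, the second bound and Taylor's formula on the segment give

$$\|D^j(e-T_{x'}e)(x)\|\le C\tau(|x-x'|+\delta)^{r-j}.$$

If $|x-x'|>\rho$, the same inequality follows from the first bound, applied term by term. Thus $[e]\le C\tau$. ∎

## 4 Main Results and Their Proofs

Let $\mathcal F^r$ be the class of $f\in C^m(B)$ such that, on $B$,

$$\|D^jf(x)\|\le1\quad(0\le j\le m),\qquad\|D^mf(x)-D^mf(x')\|\le|x-x'|^\alpha .$$

Throughout this section $S\subset B$ is compact and nonempty, $0<\delta\le1/2$, $0<\eta\le1$ and $M=M(S,\delta)$. No constant depends on $s$, $S$, $\delta$ or $f$.

**Theorem 4.1.** Let $\varphi$ be admissible. For every $f\in\mathcal F^r$ there is a network (1.1) with

$$n\le C\left(s\log\frac1\delta\right)^{C_0}M^{1+\eta}$$

units such that, for all $x\in S$ and $0\le j\le m$,

$$\|D^j(N-f)(x)\|\le C\left(\log\frac{sM}\delta\right)^{j/2}\delta^{r-j}. \tag{4.1}$$

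If $m\le1$, the logarithmic factor in (4.1) can be omitted.

**Proof.** Taylor's formula gives $[f]\le C_0$, so it suffices to treat functions with $[f]\le1$. Put

$$J=\lceil\log_2(1/\delta)\rceil,\qquad\rho_i=2^i\delta,\qquad\sigma_i=\rho_i/\sqrt k\qquad(0\le i\le J),$$

where $k$ will be chosen below. For $i<J$ define

$$Q^i_y=P_y-E_{Z'}P_{y+\sqrt3\sigma_iZ'},$$

where $Z'$ is a further standard Gaussian vector. By (3.8), $Q^i$ is $\rho_i$-small. The field $Q^J=P$ is $\rho_J$-small, because $1\le\rho_J\le2$ and the derivatives of every $P_y$ are bounded by $C_0$ on $B$.

For $i<J$ we have $\mathcal A_{\sigma_i}Q^i=\mathcal A_{\sigma_i}P-\mathcal A_{\sigma_{i+1}}P$. Therefore

$$\mathcal A_{\sigma_0}P=\sum_{i=0}^J\mathcal A_{\sigma_i}Q^i .$$

Let $F=\mathcal A_{\sigma_0}P$ if $m\ne1$. If $m=1$, let $F=\mathcal A_{\sigma_0}\tilde P$, which adds the $\delta$-small field $\tilde P-P$ to the sum. Applying Theorem 3.2 to each term, we obtain a network $N_1$ with

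$$[F-N_1]\le C_1(J+2)s^me^{-k/4},$$

where $C_1\ge1$ depends only on $\varphi,m,\alpha,\eta$. Choose

$$k=\left\lceil\eta\log M+4\log\big(2C_1(J+2)s^m\big)\right\rceil .$$

Then $k\le C\log(sM/\delta)$, and

$$f=N_1+(f-F)+f_1,\qquad f_1=F-N_1,\qquad[f_1]\le\tfrac12 .$$

By Theorem 3.1, the term $f-F$ satisfies the asserted error bounds.

Apply the same construction to $2f_1$, and continue for $(m+1)J$ rounds in all. The errors supplied by Theorem 3.1 form a geometric series. The last remainder has seminorm at most $2^{-(m+1)J}\le\delta^r$, so it satisfies the asserted bounds as well. The total number of units is at most

$$(m+1)J(J+2)\,C_0^ks^{C_0}M\log(M/\delta)\le C(sJ)^{C_0}M^{1+C_0\eta}.$$

Since $C_0$ does not depend on $\eta$, we may replace $\eta$ by $\eta/C_0$. ∎

For later use we record a property of this network when $m=0$. By the last assertion of Theorem 2.1, each term produced at scale $\rho$ is bounded by $C\rho^\alpha$ and has Lipschitz constant at most $Cs\sqrt k\,\rho^{\alpha-1}$. Its $\alpha$-Hölder constant is thus at most $Cs\sqrt k$. Summing over all terms gives

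$$|N(x)-N(x')|\le C(sJM)^{C_0}|x-x'|^\alpha\qquad(x,x'\in R^s). \tag{4.2}$$

**Theorem 4.2.** Let $m=0$, let $\varphi$ be admissible, and let $f\in\mathcal F^\alpha$.

(a) For every Borel probability measure $\mu$ on $S$ and $1\le p<\infty$, there is a network with at most $C(\log\frac1\delta)^{C_0}M^{1+\eta}$ units such that $\|N-f\|_{L^p(\mu)}\le C\delta^\alpha$. The constants do not depend on $\mu$.

(b) Suppose that $\bar M\ge2$ and $M(S,2^{-i}\delta)\le\bar M^{\,i+1}$ for all integers $i\ge0$. Then there is a network with at most $C(\log\frac1\delta)^{C_0}\bar M^{1+\eta}$ units such that $\sup_S|N-f|\le C\delta^\alpha$.

**Proof.** (a) Put $k=\lceil\eta\log M+\log J\rceil+4$, and let $K$ be a large constant depending on $\varphi,\eta,p$. For $x\in S$ let $x_0$ be a nearest point of $X$, chosen measurably. By (3.2), a union bound and Markov's inequality, there is one matrix $G$ with the following properties:

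$$|Gz-Gz'|\ge|z-z'|/L,\qquad |Gz|\le K\qquad(z,z'\in X),$$

$$\int_{\{|G(x-x_0)|>K\delta\}}\left(\frac{|G(x-x_0)|}\delta\right)^pd\mu(x)\le e^{-kK^2/20}. \tag{4.3}$$

Indeed, for the Gaussian matrix $G_0$, the Cauchy–Schwarz inequality bounds the expectation of this integral by $e^{-kK^2/16}$ times a constant depending only on $p$.

Let $S'\subset R^k$ be the union of the closed balls of radius $K\delta$ about the points of $GX$. It lies in the ball of radius $2K$, and comparison of volumes gives $M(S',K\delta)\le3^kM$. The function

$$f'(y)=\min_{z\in X}\big(f(z)+L^\alpha|y-Gz|^\alpha\big)$$

is $\alpha$-Hölder with constant $L^\alpha$, and $f'(Gz)=f(z)$ for $z\in X$.

After rescaling by constants, Theorem 4.1 applies to $f'$ and $S'$ in dimension $k$. It gives a network $N'$ with at most $CJ^{C_0}M^{1+C_0\eta}$ units and with $\sup_{S'}|N'-f'|\le C\delta^\alpha$. By (4.2), the Hölder constant of $N'$ is at most $C(JM)^{C_0}$. The exponents here do not depend on $K$.

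Put $N(x)=N'(Gx)$, which is again of the form (1.1). If $|G(x-x_0)|\le K\delta$, then $|N(x)-f(x)|\le C\delta^\alpha$. For all other $x\in S$,

$$|N(x)-f(x)|\le C\delta^\alpha+C(JM)^{C_0}|G(x-x_0)|^\alpha .$$

For $K$ large we have $e^{-kK^2/20}\le(JM)^{-C_0p}$. Now (4.3) proves (a), after renaming $\eta$.

(b) Define $k$ with $\bar M$ in place of $M$. Take maximal $2^{-i}\delta$-separated sets $X_i\subset S$, with $X_0=X$. Link each point of $X_{i+1}$ to a nearest point of $X_i$. At level $i$ there are at most $\bar M^{\,i+2}$ links, each of length at most $2^{-i}\delta$.

In place of (4.3), require that $G$ stretch each link of level $i$ by a factor at most $K(i+1)/4$. By (3.2), the probability of failure is at most $\sum_i\bar M^{\,i+2}e^{-kK^2(i+1)^2/128}$, which is small for large $K$. Every $x\in\bigcup X_i$ then has an ancestor $x_0\in X$ with $|x-x_0|\le2\delta$ and $|G(x-x_0)|\le K\delta$. So the bound $|N(x)-f(x)|\le C\delta^\alpha$ holds on a dense subset of $S$, and hence on $S$. ∎

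**Corollary 4.1.** Let $m=0$ and let $\varphi$ be admissible. Suppose that $M(S,\delta)\le(a/\delta)^d$ for all $\delta\le1/2$, where $a,d\ge1$. For every $f\in\mathcal F^\alpha$ and $n\ge1$ there is a network with at most $n$ units such that

$$\sup_S|N-f|\le Ca^\alpha n^{-\alpha/((1+\eta)d)}.$$

The constant is independent of both $s$ and $d$.

**Proof.** Apply Theorem 4.2(b) with $\eta/2$ and $\bar M=(a/\delta)^d$. The number of units is at most $C\bar M^{1+\eta}$. Set this equal to $n$ and solve for $\delta$. If the resulting $\delta$ exceeds $1/2$, take $N=0$. ∎

We turn to lower bounds, which follow by the standard shattering argument from two known estimates. A network of fixed depth with a fixed piecewise polynomial activation and $W$ parameters has VC dimension $O(W\log W)$ [20]. A logistic network with $W$ parameters and $n$ units has VC dimension $O(W^2n^2)$ [21]. Here "piecewise polynomial" means with finitely many pieces, and the weights are unrestricted.

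**Theorem 4.3.** Let $0\le j\le m$. For every $S$ and $\delta$ there is $f\in\mathcal F^r$ such that any network (1.1) with $\sup_S\|D^j(N-f)\|\le c\delta^{r-j}$ satisfies

(a) $M\le Csn\log(2sn)$, if $\varphi$ is admissible and piecewise polynomial;

(b) $M\le Cs^2n^4$, if $\varphi$ is the logistic function.

Moreover, suppose that a piecewise polynomial architecture of fixed depth with $W\ge2$ parameters approximates every $f\in\mathcal F^r$ within $c\delta^r$ on $S$. Then $M=O(W\log W)$, with a constant depending only on the depth and the activation.

**Proof.** Let $b(x)=x_1^j\chi(|x|^2)$, where $\chi$ is smooth, equals $1$ near $0$, and vanishes beyond $1/9$. The derivatives of $b$ have bounds independent of $s$. For signs $\epsilon_z=\pm1$, $z\in X$, put

$$f_\epsilon(x)=2c\,\delta^r\sum_{z\in X}\epsilon_z\,b\left(\frac{x-z}\delta\right).$$

The supports of the summands are disjoint, so $f_\epsilon\in\mathcal F^r$ for small $c$. Also $\partial_1^jf_\epsilon(z)=2c\,j!\,\delta^{r-j}\epsilon_z$.

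Let $f$ be the member of this family that needs the most units, and let $n$ be that number. Then the functions $\partial_1^jN$, where $N$ has $n$ units, realize all strict sign patterns on $X$. The same is true of their $j$-th difference quotients with a small step, which are networks with $(j+1)n$ units. The two VC estimates give (a) and (b). The last assertion follows in the same way with $j=0$. ∎

We finally return to the simplex $\Delta_s=\{x\in R^s:x_i\ge0,\ \sum x_i\le1\}$ of Ref.[1]. Let $n(s,\varepsilon)$ be the least number of units with which every $f\in\mathcal F^r$ can be approximated so that $\|D^j(N-f)\|\le\varepsilon$ on $\Delta_s$ for all $j\le m$.

**Corollary 4.2.** Let $m\le1$, and let $\varphi$ be the logistic function or an admissible piecewise polynomial. For all $s\ge1$ and all integers $\nu\ge C$,

$$\binom{s+\nu}{s}^{c}\le n(s,\nu^{-\alpha/2})\le\binom{s+\nu}{s}^{C}.$$

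**Proof.** Put $b(\nu)=\binom{s+\nu}s$. Then $b(a\nu)\le b(\nu)^a$ for positive integers $a$, and

$$\log b(\nu)=\sum_{i\le\nu}\log(1+s/i)\ge\log\nu\cdot\log(1+s). \tag{4.4}$$

Given $x\in\Delta_s$, average $\nu$ independent random vertices of $\Delta_s$, each with mean $x$. The average has mean square distance at most $1/\nu$ from $x$, and it is one of $b(\nu)$ grid points. Hence $M(\Delta_s,3\nu^{-1/2})\le b(\nu)$.

Conversely, we claim that $M(\Delta_s,c\nu^{-1/2})\ge b(\nu)^c$. If $\nu\le s/2$, form $\nu$ disjoint blocks of $l=\lfloor s/\nu\rfloor$ coordinates. Consider the points which have one coordinate equal to $1/\nu$ in each block and all other coordinates zero. The Gilbert–Varshamov bound gives $l^{c\nu}$ such points that differ pairwise in at least $\nu/4$ blocks. They are $(2\nu)^{-1/2}$-separated, and $b(\nu)\le l^{C\nu}$.

If $\nu>s/2$, comparison of volumes in the cube $[0,1/s]^s$ gives at least $(4\nu/s)^{s/2}$ points that are $c\nu^{-1/2}$-separated. In this case $b(\nu)\le(4\nu/s)^{Cs}$, and the claim follows.

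Thus, for every fixed $\kappa>0$ and all large $\nu$, the quantity $\log M(\Delta_s,\kappa\nu^{-1/2})$ is comparable to $\log b(\nu)$, uniformly in $s$. Apply Theorem 4.1, and Theorem 4.3 with $j=m$. By (4.4), the powers of $s$ and $\log\nu$ are absorbed. ∎

The number $b(\nu)$ is the dimension of the space of polynomials of degree at most $\nu$. Letting $s\to\infty$ in Corollary 4.2 shows that no fixed power of this number of units can give the error $O(\nu^{-\beta})$, uniformly in $s$, for any $\beta>\alpha/2$.

For $m\ge2$, some power of $s$ is necessary in Theorem 4.1, even when $S$ is a single point. Indeed, a network with fewer than $s$ units has a singular Hessian, so it cannot approximate the Hessian of $|x|^2/2$ with error below $1$. We have not determined the best power of $s$. Nor have we determined whether the factor $M^\eta$, or the logarithm in (4.1) for $m\ge2$, can be removed.
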